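# Generalization Bounds for Weighted Binary Classification That Are Tight for Every Hypothesis Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Vapnik-Chervonenkis (VC) bounds control the expected loss of all hypotheses that fit a sample, however they were found. Ha & Samad proved such bounds for weighted binary classification, with a complexity term of order $d\ln(n/d)$. For a particular hypothesis space this term can be far too large, and the known refinements leave a gap between upper and lower bounds even for unweighted loss. We close this gap. We introduce a weighted growth function that counts only error patterns with at most $d$ errors of each type. For every hypothesis space and every false negative penalty, it determines the best distribution-free bound for consistent classifiers up to a universal constant. It also gives the exact leading constant for every fixed space whose rate is slower than $1/n$. The same results hold for classifiers with small empirical loss. As an application we find the leading constants for halfspaces and for the hyper-rectangles used in controller verification.

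## 1 INTRODUCTION

This paper asks how large the expected loss of a classifier can be when it fits the training data, exactly or nearly, and the two kinds of error have different costs. We seek the answer for each individual hypothesis space.

Let $H\subseteq\{-1,1\}^X$ have VC dimension $d$, with $1\le d<\infty$, and let $F$ be an unknown distribution on $X\times\{-1,1\}$. A false positive costs $1$ and a false negative costs $\rho\in[0,1]$. The *expected loss* of $h$ is thus
$$L(h)=F\{h(x)=1,\,y=-1\}+\rho\,F\{h(x)=-1,\,y=1\}.$$
The *empirical loss* $L_n(h)$ is the average cost on $n$ independent examples from $F$. We call $h$ *consistent* if $L_n(h)=0$. We call $F$ *realizable* if some member of $H$ almost surely makes no error. The usual measurability conditions, which hold for countable $H$, are assumed.

Throughout, $n\ge4d$, $0<\delta\le1/4$ and $\ell=\ln(1/\delta)$.

Section 3 defines a combinatorial quantity $\Phi_\rho(n)\le(en/d)^d$. Our main result, Theorem 3.7, says that the best bound valid for all consistent hypotheses with confidence $1-\delta$ is
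$$\frac{\ln\Phi_\rho(n)+\ln(1/\delta)}{n}.$$
This holds up to a universal factor whenever the expression is at most $1$. For fixed $\delta$ it also holds up to an additive error of order $(d/n)\ln\ln(n/d)$.

## 2 VC ANALYSIS

Fix $\kappa\in(1,\infty]$, with the convention $\infty\cdot0=0$. Let $\epsilon_\kappa=\epsilon_\kappa(H,\rho,n,\delta)$ be the smallest $\epsilon$ such that, for every $F$,
$$P\{L(h)\le\kappa L_n(h)+\epsilon\ \text{ for all }h\in H\}\ge1-\delta. \tag{2.1}$$
Thus $\epsilon_\infty$ is the best bound for consistent classifiers, and finite $\kappa$ covers small empirical loss.

### 2.1 BOUNDS IN TERMS OF THE VC DIMENSION

Our starting point extends results of Blumer et al. (1989) and Anthony & Shawe-Taylor (1993) from $\rho=1$ to $\rho=0$.

**Theorem 2.1 (Ha & Samad, Theorems 3.3 and 3.5).** *For $\rho\in\{0,1\}$,*
$$\epsilon_\infty\le\frac2n\Big(d\log_2\frac{2en}{d}+\log_2\frac2\delta\Big).$$
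*Also, for each $r$, with probability at least $1-\delta$ every $h$ with $L_n(h)\le r$ satisfies*
$$L(h)\le2r+\frac4n\Big(d\ln\frac{2en}{d}+\ln\frac4\delta\Big).$$

A bound on $\epsilon_2$ gives a statement of the second kind for all $r$ at once.

Longer ghost samples (Devroye, 1982) improve the constants. In particular, Komlós et al. (1992) obtain $(d+o(1))\ln n/n$ for consistent classifiers. Catoni (2004), Leboeuf et al. (2021) and Portier (2026) give further numerical improvements. These bounds measure $H$ by its VC dimension or by its total number of dichotomies.

Special learning rules, whose output may lie outside $H$, avoid the logarithm (Hanneke, 2016a; Aden-Ali et al., 2023; Mathiasen et al., 2026). Their guarantees do not apply to an arbitrary member of $H$, so they do not bound $\epsilon_\kappa$.

### 2.2 BOUNDS ADAPTED TO THE HYPOTHESIS SPACE

The closest earlier work concerns $\rho=1$ and realizable $F$. In terms of the star number $\mathfrak s$ of $H$, Hanneke (2016b) places the loss of the worst consistent classifier between constant multiples of
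$$\frac{d+\ln\min\{\mathfrak s,n\}+\ell}{n}\qquad\text{and}\qquad\frac{d\ln(e\min\{\mathfrak s,n\}/d)+\ell}{n}.$$
The ratio of these expressions is unbounded.

Zhivotovskiy & Hanneke (2018) give a finer upper bound through a fixed point of local packing numbers. Their lower bound needs label noise, and they leave open the exact order for the worst consistent classifier in the realizable case. Theorem 3.7(a) determines that order, and Theorem 3.7(b) goes on to the leading constant in 2.1.

## 3 TIGHT VC ANALYSIS FOR WEIGHTED BINARY CLASSIFICATION

Let $z=(x_i,y_i)_{i\in I}$ be a finite sequence of examples, with repetitions allowed. The *pattern* of $h$ on $z$ is the pair $(T,T')$, where $T\subseteq I$ indexes its false positives and $T'\subseteq I$ its false negatives. The sets $T$ form a family of VC dimension at most $d$, and so do the sets $T'$.

For a set $\mathcal P$ of patterns, put $\mathcal P_T=\{T':(T,T')\in\mathcal P\}$ and
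$$W_\rho(\mathcal P)=\sum_{T:\ \mathcal P_T\ne\emptyset}|\mathcal P_T|^\rho .$$
A pattern is *shallow* if $|T|\le d$ and $|T'|\le d$. Write $W_\rho(z)$ for the value of $W_\rho$ on the set of all shallow patterns of $H$ on $z$. The *weighted growth function* and its logarithm are
$$\Phi_\rho(n)=\max_{z:\ |I|\le n}W_\rho(z),\qquad\Gamma_\rho=\ln\Phi_\rho(n).$$

So $\Phi_1$ counts shallow patterns, while $\Phi_0$ counts false positive sets of size at most $d$. Deleting the positive examples shows that $\Phi_0$ is attained on a sequence of negative examples. Let $\bar\Gamma_0$ be the value of $\Gamma_0$ for $-H$; it counts false negative sets in the same way.

Counting small sets is the idea behind shallow-cell complexity in geometry (Clarkson & Shor, 1989; Chan et al., 2012). Sums of the form $W_\rho$ appear in the dimension formula of McMullen (1984).

**Proposition 3.1.**

1. $d\ln2\le\Gamma_0\le\Gamma_\rho\le\Gamma_1\le d\ln(en/d)$, *and* $\rho\Gamma_1\le\Gamma_\rho$.
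2. $\max\{\Gamma_0,\rho\bar\Gamma_0\}\le\Gamma_\rho\le\Gamma_0+\rho\bar\Gamma_0$.
3. *$W_\rho$ is monotone and subadditive. If a random set $\mathcal P'\subseteq\mathcal P$ contains each pattern with probability at least $q$, then $E\,W_\rho(\mathcal P')\ge qW_\rho(\mathcal P)$.*

*Proof.* For (1), use a shattered set, the Sauer-Shelah lemma and the subadditivity of $a\mapsto a^\rho$. For the lower bound in (2), use sequences with a single label. For the upper bound, there are at most $e^{\Gamma_0}$ terms, each at most $e^{\rho\bar\Gamma_0}$. For (3), use subadditivity again, together with
$$a^\rho\ge a\,b^{\rho-1}\qquad(0\le a\le b,\ b>0), \tag{3.1}$$
where $0^\rho$ is read as $0$. ∎

Let $\lambda$ be the positive root of $\lambda=1-e^{-\kappa\lambda}$. Then $\lambda=1$ for $\kappa=\infty$, and $1/\lambda\approx1.255$ for $\kappa=2$. Put
$$\tau=2+\frac{\Gamma_{\lceil\rho\rceil}+\ell}{d}.$$
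The letter $C$ denotes positive constants that depend only on $\kappa$ and may change from line to line.

We use two published facts.

- **Pajor's lemma** (Pajor, 1985). A finite set family shatters at least as many sets as it has members.
- **Negative association** (Joag-Dev & Proschan, 1983). Consider the membership indicators of a uniformly random subset of fixed size, or the cell counts of a multinomial distribution. Nonnegative functions of disjoint groups of these variables satisfy $E\prod f_i\le\prod Ef_i$, provided they are all nonincreasing or all nondecreasing.

### 3.1 THE UPPER BOUND

#### The Thinning Argument

We first show that small sets control sets of all sizes. The method combines Pajor's lemma with random sampling in the manner of Clarkson & Shor (1989).

Let $\mathcal F\subseteq2^I$ have VC dimension at most $d$. Let $A\subseteq I$ contain each index independently with probability $u\in(0,1)$. For $J\subseteq I$, let $\mathcal F^J$ consist of the members disjoint from $J$.

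A set $B$ shattered by $\mathcal F^J$ has at most $d$ elements and lies inside a member of $\mathcal F^J$. It is therefore disjoint from $J$, and equals $T\cap(J\cup B)$ for some $T\in\mathcal F$. Moreover, $P\{A=J\}\le u^{-d}P\{A=J\cup B\}$, and the map $(J,B)\mapsto(J\cup B,B)$ is injective. Pajor's lemma now gives
$$\sum_{T\in\mathcal F}(1-u)^{|T|}=E|\mathcal F^A|\le u^{-d}\,E\,\big|\{T\cap A:\ T\in\mathcal F,\ |T\cap A|\le d\}\big|.$$
Applying this to the level sets of a weight function and integrating over the level proves the following.

**Lemma 3.2 (Thinning).** *For every $\omega:\mathcal F\to[0,\infty)$,*
$$\sum_{T\in\mathcal F}\omega(T)(1-u)^{|T|}\le u^{-d}\,E\sum_{|B|\le d}\ \max_{T\in\mathcal F:\ T\cap A=B}\omega(T),$$
*where an empty maximum is zero.*

The subsequence $z_A$ may have more than $n$ terms. In that case a uniformly random $n$-subset of $A$ contains both sets of a given shallow pattern with probability at least $\binom n{2d}/\binom{|A|}{2d}$. The patterns so retained are shallow patterns of the shorter sequence. By Proposition 3.1(3), in all cases
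$$W_\rho(z_A)\le\Phi_\rho(n)\Big(1+\tbinom{|A|}{2d}\big/\tbinom n{2d}\Big).$$
If $u|I|\le n/2$, then $E\binom{|A|}{2d}\le(n/2)^{2d}/(2d)!\le\binom n{2d}$, because $n\ge4d$. This proves the next lemma.

**Lemma 3.3 (Random Length).** *If $u|I|\le n/2$, then $E\,W_\rho(z_A)\le2\Phi_\rho(n)$.*

#### The Symmetrization Argument

Let $t=\lceil\max\{\tau,t_0\}\rceil$, where $t_0$ is a sufficiently large constant depending on $\kappa$. The function $a\mapsto(1-e^{-\kappa a})/a$ equals $1$ at $\lambda$ and has negative derivative there. So there is an $\alpha$ with $0<\lambda-\alpha\le C/t$ and
$$\gamma:=1-e^{-\kappa\alpha}=\alpha(1-1/t)^{-3}.$$
For $t_0$ large, $2/t\le\lambda/2\le\alpha\le\gamma\le1$.

Draw a sequence $z$ of $tn$ independent examples and an independent uniformly random $n$-subset $S$ of its indices. We take $z_S$ as the training set and the rest as the ghost sample. For a set $T$ of indices, define
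$$D(T)=\frac{\gamma(1-1/t)}{t}\,|T|-\kappa\alpha\,|T\cap S|.$$

Fix $\xi>0$. Suppose that some $h$ satisfies $\alpha n(L(h)-\kappa L_n(h))>\xi+1$, and select one using the training set alone. Its total ghost loss $G$ has mean $M=(t-1)nL(h)$ and variance at most $M$. By Cantelli's inequality, with probability at least $1/2$,
$$G\ge M-\sqrt M\ge(1-1/t)M-t/4.$$
The pattern $(T,T')$ of $h$ on $z$ has $|T|+\rho|T'|\ge G$ and $|T\cap S|+\rho|T'\cap S|=nL_n(h)$. On the event above, therefore,
$$D(T)+\rho D(T')\ge\alpha n\big(L(h)-\kappa L_n(h)\big)-1/4>\xi.$$
It follows that
$$P\{\exists h:\ \alpha n(L(h)-\kappa L_n(h))>\xi+1\}\le2P\{\exists(T,T'):\ D(T)+\rho D(T')>\xi\}. \tag{3.2}$$

#### The Covering Argument

Fix $z$, and put $u=t^{-4}$ and $K=2dt^4$. Lemma 3.3 applies to $z$ and to all its subsequences. Negative association gives $Ee^{-\kappa\alpha|T\cap S|}\le(1-\gamma/t)^{|T|}$, and hence
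$$Ee^{D(T)}\le e^{-\gamma|T|/t^2}\le e^{-|T|/t^3}(1-u)^{|T|}. \tag{3.3}$$
The event on the right of 3.2 implies one of three events. When $\rho=0$, only the first is needed.

*(i) Some false positive set has $D(T)>\xi$.* Apply Markov's inequality and 3.3, and then Lemmas 3.2 and 3.3 on the negative examples. The probability is at most $2u^{-d}e^{\Gamma_0-\xi}$.

*(ii) Some false negative set has $|T'|>K$ and $D(T')>0$.* The same steps on the positive examples bound the probability by $2u^{-d}e^{\bar\Gamma_0-K/t^3}$. Since $\rho>0$, we have $dt\ge\Gamma_1+\ell\ge\bar\Gamma_0+\ell$. The probability is thus at most $2\delta e^{-d(t-4\ln t)}$, which is at most $\delta/6$ for $t_0$ large.

*(iii) Some pattern with $|T'|\le K$ has $D(T)+\rho D(T')>\xi$.* Let $\mathcal P$ be the set of all patterns with $|T'|\le K$. The event implies
$$\sum_Te^{D(T)}\Big(\sum_{T'\in\mathcal P_T}e^{D(T')}\Big)^\rho>e^\xi.$$
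The two factors of each term are nonincreasing functions of disjoint groups of indicators. By negative association, Jensen's inequality and 3.3, the left side has expectation at most
$$\Sigma=\sum_T(1-u)^{|T|}\,|\mathcal P_T|^\rho.$$

To bound $\Sigma$, let $A$ be a random set of indices of rate $u$. Split it into its negative examples $A_1$ and its positive examples $A_2$. Let $M_T$ count the sets of size at most $d$ of the form $T'\cap A_2$ with $T'\in\mathcal P_T$.

Since $(1-u)^K\ge e^{-4d}$, Lemma 3.2 gives $EM_T\ge u^de^{-4d}|\mathcal P_T|$. As $M_T\le|\mathcal P_T|$, inequality 3.1 then gives
$$EM_T^\rho\ge u^de^{-4d}|\mathcal P_T|^\rho.$$
Now condition on $A_2$ and apply Lemma 3.2 to the false positive sets, with $\omega(T)=M_T^\rho$. If $B=T\cap A_1$ has at most $d$ elements, then $B$ is the first component of at least $M_T$ shallow patterns on $z_A$. Therefore
$$\Sigma\le e^{4d}u^{-2d}\,E\,W_\rho(z_A)\le2e^{4d}u^{-2d}\Phi_\rho(n).$$

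Choose $\xi=\Gamma_\rho+\ell+8d\ln t+4d+\ln12$. Each of the three events then has probability at most $\delta/6$, and 3.2 yields $\alpha n\epsilon_\kappa\le\xi+1$. Finally, $\lambda/\alpha\le1+C/t$, $\xi+1\le Cdt$ and $\ln t\le C\ln\tau$. We have proved the following.

**Lemma 3.4 (Upper Bound).** $\ \lambda n\epsilon_\kappa\le\Gamma_\rho+\ell+Cd\ln\tau$.

### 3.2 THE LOWER BOUND

Coupon collecting gives logarithmic lower bounds for specially constructed spaces (Auer & Ortner, 2007). We show that every space contains a tree on which this effect can be collected one level at a time. Each internal node will have a child of probability zero. A failure at one level then forfeits only that level's contribution.

#### The Pruning Argument

Let $V_1,\dots,V_j$ be disjoint finite sets, let $0\le j_1\le j$, and let $\mathcal P\subseteq V_1\times\dots\times V_j$ be nonempty. Regard a tuple as a pattern whose first $j_1$ entries are false positives and whose other entries are false negatives. Put $w_i=1$ for $i\le j_1$ and $w_i=\rho$ otherwise. The prefixes of the tuples form a tree, and we identify each child of a node with its last entry.

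We begin with a standard pigeonhole step on degrees. For an integer $g\ge0$, let $\mathcal Q_g$ be the set of prefixes of length $j-1$ whose number of children lies in $[e^g,e^{g+1})$. Subadditivity gives
$$W_\rho(\mathcal P)\le\sum_{g\ge0}e^{w_j(g+1)}W_\rho(\mathcal Q_g).$$
Since $\sum_g(g+1)^{-2}<2$, some $g$ satisfies
$$W_\rho(\mathcal Q_g)\ge\frac{W_\rho(\mathcal P)}{2(g+1)^2e^{w_j(g+1)}}.$$

Put $s=\tau(g+1)\ge2$. If $e^g<16s$, take $U_j=\emptyset$ and keep all of $\mathcal Q_g$.

Otherwise, let $U_j$ contain each element of $V_j$ independently with probability $1/s$. Consider a prefix with $b\ge e^g$ children. By Chebyshev's inequality, with probability at least $3/4$ the number of its children in $U_j$ lies between $b/(2s)$ and $3b/(2s)<b$. By Markov's inequality, $|U_j|\le4|V_j|/s$ with probability at least $3/4$. Keep the prefix if both events occur. By Proposition 3.1(3), some choice of $U_j$ retains at least half of $W_\rho(\mathcal Q_g)$.

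Repeat this construction on the retained prefixes until only the root, of value $1$, remains. Then descend from the root, restoring to each surviving node the children it had when its level was processed. The outcome is the following lemma.

**Lemma 3.5 (Regular Subtree).** *There are a nonempty subfamily of $\mathcal P$, integers $g_i\ge0$ and sets $U_i\subseteq V_i$ with the following properties, where $s_i=\tau(g_i+1)$.*

1. *Every node of depth $i-1$ has at least $e^{g_i}$ children, and at least one of them is outside $U_i$.*
2. *$|U_i|\le4|V_i|/s_i$. If $e^{g_i}\ge16s_i$, every node of depth $i-1$ has at least $e^{g_i}/(2s_i)$ children in $U_i$.*
3. $\sum_iw_ig_i\ge\ln W_\rho(\mathcal P)-\sum_i\big(3+2\ln(g_i+1)\big)$.

To apply the lemma, take the shallow patterns on a sequence attaining $\Phi_\rho(n)$, using only negative examples if $\rho=0$. Fix a representative hypothesis for each pattern. We make four reductions, each justified by Proposition 3.1(3).

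- Keep the patterns with one pair of sizes $|T|=j_1$, $|T'|=j_2$. This divides $W_\rho$ by at most $(d+1)^2$.
- Arrange that $j_1\ge1$. If $j_1=0$ and there is only one pattern, replace the sequence by one negative example and keep one hypothesis that errs on it. If $j_1=0$ and there are several patterns, there are more than $j_2$ positive examples. One of them is then classified correctly in at least a fraction $1/(d+1)$ of the patterns. Keep those patterns and flip that example's label.
- Fix $x_0\in X$ and keep the patterns whose representatives give it one common label $y_0$. This costs a factor of at most $2$.
- Partition the negative examples at random into $j_1$ classes and, if $j_2>0$, the positive examples into $j_2$ classes (Erdős & Kleitman, 1968). Keep the patterns with one element in each class. Each is kept with probability at least $e^{-2d}$, since $m!/m^m\ge e^{-m}$.

We obtain a family of tuples of length $j\le2d$, with $\sum_i|V_i|\le n$ and $\ln W_\rho\ge\Gamma_\rho-Cd$.

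The subtree of Lemma 3.5 has at least $\prod_ie^{g_i}$ leaves, so $\sum_ig_i\le\Gamma_{\lceil\rho\rceil}\le\tau d$. Padding the list of $g_i$ with zeros to length $2d$ and using concavity gives $\sum_i\ln(g_i+1)\le2d\ln\tau$. Hence
$$\sum_i\ln s_i\le4d\ln\tau,\qquad\sum_iw_ig_i\ge\Gamma_\rho-Cd\ln\tau. \tag{3.4}$$

#### The Sampling Argument

For $a\ge0$ define
$$\mu(a)=\frac{a}{\lambda\,(1-\kappa(1-\lambda))},\qquad c(a)=(1-\lambda)\mu(a).$$
When $\kappa=\infty$, these are $\mu(a)=a$ and $c(a)=0$. For finite $\kappa$, the number $\kappa(1-\lambda)$ is the slope of the strictly concave function $1-e^{-\kappa a}$ at its positive fixed point, so it is less than $1$. In both cases $\mu(a)\le Ca$ and $\mu(a)-\kappa c(a)=a/\lambda$.

There is a constant $C_0\ge1$, depending only on $\kappa$, such that
$$P\{\mathrm{Poisson}(\mu(a))\le c(a)\}\ge\frac{e^{-a}}{C_0(1+a)}. \tag{3.5}$$
This is immediate if $\kappa=\infty$ or $a=0$. Otherwise let $m=\lfloor c\rfloor$. From $m!\le e(m+1)(m/e)^m$ and $\mu/c=e^{\kappa\lambda}$, the probability of the value $m$ is at least $e^{-\mu+(1+\kappa\lambda)m}/(e(m+1))$. Since $-\mu+(1+\kappa\lambda)c=-a$, inequality 3.5 follows.

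Now put
$$a_i=\max\{0,\ g_i-\ln(16C_0s_i^3)\},\qquad\eta=\frac1n\sum_i|U_i|\,\mu(a_i).$$
Lemma 3.5(2) gives $\eta\le C/\tau$. We may assume that $\tau$ is large enough to make $\eta\le1/2$. Indeed, for bounded $\tau$ the lower bounds claimed below are nonpositive once $C$ is large, and a point mass at some $(x,h(x))$ establishes them.

Give each index in $U_i$ probability $(1-\eta)\mu(a_i)/n$. Put the remaining mass on one new index carrying the example $(x_0,y_0)$. This defines $F$. The path that avoids every $U_i$ ends at a hypothesis with no errors on the support, so $F$ is realizable.

Draw $n$ indices, and walk down from the root, exposing the counts in $U_i$ at step $i$. Step $i$ *succeeds* if the current node has a child in $U_i$ drawn at most $c(a_i)$ times, and we then move to that child. Otherwise we move to a child outside $U_i$. The representative $h$ of the final leaf satisfies
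$$n\big(L(h)-\kappa L_n(h)\big)\ge\sum_{i\text{ succeeds}}w_i\Big(\frac{a_i}\lambda-\eta\mu(a_i)\Big)\ge\frac1\lambda\sum_{i\text{ succeeds}}w_ia_i-Cd, \tag{3.6}$$
where we used $\sum_ia_i\le\tau d$.

Given the earlier counts, the remaining counts are multinomial with at most $n$ trials. The sets $U_1,\dots,U_j$ have total mass at most $\eta$, so the conditional probability $p$ of a cell in $U_i$ satisfies
$$-\ln(1-p)\le\frac p{1-p}\le\frac{\mu(a_i)}n.$$
Each count in $U_i$ is therefore stochastically at most $\mathrm{Poisson}(\mu(a_i))$. If $a_i>0$, then Lemma 3.5(2), inequality 3.5 and negative association bound the conditional probability of failure by
$$\exp\Big(-\frac{e^{g_i}}{2s_i}\cdot\frac{e^{-a_i}}{C_0s_i}\Big)=e^{-8s_i}\le\frac1{a_i}.$$
The sum of $a_i$ over the failed steps thus has expectation at most $2d$, and is at most $4d$ with probability at least $1/2$. On that event, 3.4 and 3.6 give
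$$\lambda n\big(L(h)-\kappa L_n(h)\big)\ge\Gamma_\rho-Cd\ln\tau. \tag{3.7}$$
So far we have used only $\tau\ge2+\Gamma_{\lceil\rho\rceil}/d$. The argument therefore also works with this smaller value of $\tau$.

To gain the term $\ell$, assume $\ell\le\sqrt{nd}$ and change the first level, whose weight is $w_1=1$. Put $s=\tau(1+g_1+\ell)\le\tau^2d$. Replace $U_1$ by any $\lceil e^{g_1}/s\rceil$ children of the root, and replace $a_1$ by
$$a_1=\max\{0,\ g_1+\ell-\ln(8C_0s^2)\}.$$
Define $\eta$ and $F$ by the same formulas as before. We have $e^{g_1}\le n$, and $\tau\le C\sqrt{n/d}$ by Proposition 3.1(1). Consequently
$$\frac{|U_1|\mu(a_1)}n\le C(g_1+\ell)\Big(\frac1s+\frac1n\Big)\le\frac C\tau+\frac{C\tau d}n\le\frac C\tau.$$
So $\eta\le C/\tau$ and $\sum_ia_i\le\tau d$ remain true.

If $a_1=0$, the first step surely succeeds. Otherwise it succeeds with probability at least
$$1-\exp\Big(-\frac{e^{g_1}}s\cdot\frac{e^{-a_1}}{C_0s}\Big)=1-e^{-8\delta}>2\delta.$$
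After a successful first step, the analysis of the other steps is unchanged. Since $\ln s\le Cd\ln\tau$, inequality 3.7 holds with $\Gamma_\rho+\ell$ in place of $\Gamma_\rho$, with probability greater than $\delta$. We record both conclusions.

**Lemma 3.6 (Lower Bound).**

*(a) There is a realizable $F$ under which, with probability at least $1/2$, some $h\in H$ satisfies*
$$\lambda n\big(L(h)-\kappa L_n(h)\big)\ge\Gamma_\rho-Cd\ln\big(2+\Gamma_{\lceil\rho\rceil}/d\big).$$
*If $\rho=0$, this $h$ can be taken to have no false negatives on the support of $F$.*

*(b) If $\ell\le\sqrt{nd}$, then $\lambda n\epsilon_\kappa\ge\Gamma_\rho+\ell-Cd\ln\tau$.*

### 3.3 MATCHING BOUNDS FOR EVERY PENALTY

Lemmas 3.4 and 3.6(b) agree up to their remainder. It remains to obtain a constant-factor comparison that is uniform in $\rho$ and holds even when the remainder is not small.

For the upper bound, apply Lemma 3.4 with penalty $0$ and confidence parameter $\delta/2$ twice: once to $H$, and once to $-H$ with the labels reversed. Add the first guarantee to $\rho$ times the second. Using $d\ln(2+a/d)\le d+a$ and Proposition 3.1, we get
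$$n\epsilon_\kappa\le C(\Gamma_0+\rho\bar\Gamma_0+\ell)\le C(\Gamma_\rho+\ell).$$

For the lower bound we first use two classical distributions.

- Label a shattered set of size $d$ negative. Give $d-1$ of its points mass $1/(4n)$ each, and give the last point the rest. With probability at least $1/2$, at least half of the light points are unseen, and some hypothesis accepts exactly those. Thus $n\epsilon_\kappa\ge(d-1)/8$.
- Give mass $p=\min\{n,\ell\}/(2n)$ to a false positive of some $h$, and give the rest to an example that $h$ classifies correctly. Since $(1-p)^n>e^{-2pn}\ge\delta$, we get $n\epsilon_\kappa\ge\min\{n,\ell\}/2$. For $d\ge2$, two negatively labeled points of a shattered set make this distribution realizable.

Together these give $n\epsilon_\kappa\ge d/16$.

Next apply Lemma 3.6(a) with penalty $0$. The resulting hypothesis has only false positives, so its losses are the same for every $\rho$. As $Cd\ln(2+\Gamma_0/d)\le\Gamma_0/2+C'd$, we obtain $\lambda n\epsilon_\kappa\ge\Gamma_0/2-C'd$. The same argument for $-H$ gives $\lambda n\epsilon_\kappa\ge\rho(\bar\Gamma_0/2-C'd)$. Hence
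$$\Gamma_\rho\le\Gamma_0+\rho\bar\Gamma_0\le Cn\epsilon_\kappa.$$
This completes the proof of our main result.

**Theorem 3.7 (Tight Bounds for Every Hypothesis Space).** *Let $\kappa\in(1,\infty]$, and let $\lambda>0$ solve $\lambda=1-e^{-\kappa\lambda}$. There is a constant $C$, depending only on $\kappa$, such that the following hold for every $H$ of VC dimension $d\ge1$, every $\rho\in[0,1]$, every $n\ge4d$ and every $\delta\in(0,1/4]$.*

*(a) The order of the best bound is given by*
$$\frac1C\min\Big\{1,\ \frac1n\ln\frac{\Phi_\rho(n)}\delta\Big\}\le\epsilon_\kappa\le\frac Cn\ln\frac{\Phi_\rho(n)}\delta.$$
*For $d\ge2$, the lower bound holds even if 2.1 is required only for realizable $F$.*

*(b) If $\ln(1/\delta)\le\sqrt{nd}$, then*
$$\Big|\,\epsilon_\kappa-\frac1{\lambda n}\ln\frac{\Phi_\rho(n)}\delta\,\Big|\le\frac{Cd}n\,\ln\Big(2+\frac1d\ln\frac{\Phi_{\lceil\rho\rceil}(n)}\delta\Big).$$
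*The upper bound on $\epsilon_\kappa$ does not need this condition on $\delta$.*

Now fix $H$, $\rho$, $\kappa$ and $\delta$. The function $\Phi_\rho(n)$ is nondecreasing, and $\Gamma_1\le\Gamma_\rho/\rho$ for $\rho>0$. This leaves two possibilities.

**Corollary 3.8 (Exact Asymptotics).** *If $\Phi_\rho(n)$ is bounded, then $\epsilon_\kappa=\Theta(1/n)$. Otherwise*
$$\epsilon_\kappa=(1+o(1))\,\frac{\ln\Phi_\rho(n)}{\lambda n}.$$

*Remark 3.1.* The remainder in (b) cannot be dropped. For singletons on an infinite set, with $\rho=0$, we have $\Gamma_0\ge\ln n$. At most $1/\epsilon$ singletons have loss above $\epsilon$, so a union bound gives $n\epsilon_\infty\le\ln n-\ln\ln n+O(1)$ for fixed $\delta$.

## 4 APPLICATIONS

Theorem 3.7 reduces the search for the best bound to a counting problem. We solve it for three spaces on $\mathbb R^k$, with $k\ge2$ fixed. We use the following theorem of Clarkson & Shor (1989): for fixed $k$ and $j$, halfspaces cut $O(n^{\lfloor k/2\rfloor})$ subsets of size at most $j$ from $n$ points of $\mathbb R^k$. A small perturbation preserves strict separations, so the points need not be distinct or in general position.

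*Halfspaces.* Any $\lfloor k/2\rfloor$ vertices of a cyclic polytope can be separated from the other vertices. Hence $\Gamma_0\ge\lfloor k/2\rfloor\ln n-O(1)$.

For the reverse bound, represent each hypothesis on a finite sequence as $\operatorname{sign}\langle\theta,(x,1)\rangle$, with no zero values. Fix a $\theta_0$ with a shallow pattern and delete its errors. This divides the number of shallow patterns by at most $4^d$. Rescale the remaining vectors $v_i=y_i(x_i,1)$ by positive factors so that they lie in the $k$-dimensional affine space $\langle\theta_0,v\rangle=1$. Every error set $\{i:\langle\theta,v_i\rangle<0\}$ is cut from these points by a halfspace. So $\Gamma_1\le\lfloor k/2\rfloor\ln n+O(1)$.

*Hyper-rectangles.* Let $m=\lfloor n/k\rfloor$, and take the points $b\,e_i-(m+1-b)e_{i+1}$ for $1\le b\le m$ and $i$ modulo $k$. For any $b_1,\dots,b_k\in\{1,\dots,m\}$, the box $\prod_i[-(m+1-b_{i-1}),\,b_i]$ contains exactly the $k$ points with $b=b_i$. Thus $\Phi_0(n)\ge m^k$.

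Conversely, a box imposes conditions $r_i\le q_i$ on the ranks $r_1,\dots,r_{2k}$ of a point in the $2k$ signed coordinate directions. As in Pach & Tardos (2013), these are together equivalent to $\sum_i(2k+1)^{r_i-q_i}\le2k$. This is a halfspace condition in $\mathbb R^{2k}$, so $\Gamma_0=k\ln n+O(1)$.

The set excluded by a box is a union of $2k$ sets, each taken from a fixed nested family. Therefore $\bar\Gamma_0\le2k\ln(d+1)$. Proposition 3.1(2) now determines $\Gamma_\rho$ up to $O(1)$, both for boxes and for their complements.

**Corollary 4.1 (Geometric Spaces).** *For fixed $k\ge2$, $\rho$, $\kappa$ and $\delta$,*
$$\epsilon_\kappa=\frac{a\ln n+O(\ln\ln n)}{\lambda n},$$
*where $a$ is given in Table 1.*

Table 1: Leading coefficients.

| Positive regions | VC dimension $d$ | Coefficient $a$ |
|---|---|---|
| Halfspaces | $k+1$ | $\lfloor k/2\rfloor$ |
| Hyper-rectangles | $2k$ | $k$ |
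| Complements of hyper-rectangles | $2k$ | $\rho k$ |

Ha & Samad certify a safe operating region for a controller by searching among four-dimensional boxes with no false positives. For this space Theorem 2.1 gives about $23.1\ln n/n$, and the bound of Komlós et al. gives about $8\ln n/n$. The best distribution-free guarantee for all such boxes is $(4+o(1))\ln n/n$. For small empirical loss, with $\kappa=2$, the coefficient $32$ becomes $4/\lambda\approx5.02$.

These comparisons are asymptotic. We have not optimized the remainder, and we do not claim a better numerical certificate at the sample size of their experiment.

## 5 CONCLUDING REMARKS

The classical covering argument counts every dichotomy. Only those with few errors matter, and the penalty $\rho$ enters as an exponent on the number of false negative sets that accompany each false positive set. With this count the bound is tight for every hypothesis space. One consequence is that $\epsilon_2$ and $\epsilon_\infty$ agree up to a universal factor for every $H$. Any distribution-free guarantee for all consistent classifiers therefore extends, at the same order, to all classifiers with small empirical loss.

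Two questions remain. Our constants deteriorate as $\kappa\to1$, so the theorem does not describe additive deviations between $L$ and $L_n$. Also, when $\ln\Phi_\rho(n)$ and $\ell$ are both $O(d)$, it gives the order of the bound but not its leading constant.

## References

Aden-Ali, I., Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. arXiv:2304.09167, 2023.

Anthony, M. and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47:207–217, 1993.

Auer, P. and R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66:151–163, 2007.

Blumer, A., A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *J. ACM*, 36:929–965, 1989.

Catoni, O. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280, 2004.

Chan, T. M., E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *SODA*, 2012.

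Clarkson, K. L. and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

Devroye, L. Bounds for the uniform deviation of empirical measures. *Journal of Multivariate Analysis*, 12:72–79, 1982.

Erdős, P. and D. J. Kleitman. On coloring graphs to maximize the proportion of multicolored k-edges. *Journal of Combinatorial Theory*, 5:164–169, 1968.

Ha, V. and T. Samad. Generalization bounds for binary classification with applications to statistical verification of complex controllers. Honeywell International.

Hanneke, S. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17(38):1–15, 2016a.

Hanneke, S. Refined error bounds for several learning algorithms. *Journal of Machine Learning Research*, 17, 2016b. arXiv:1512.07146.

Joag-Dev, K. and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11:286–295, 1983.

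Komlós, J., J. Pach, and G. Woeginger. Almost tight bounds for ε-nets. *Discrete & Computational Geometry*, 7:163–173, 1992.

Leboeuf, J.-S., F. LeBlanc, and M. Marchand. Improving generalization bounds for VC classes using the hypergeometric tail inversion. arXiv:2111.00062, 2021.

Mathiasen, M. E., J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

McMullen, C. The Hausdorff dimension of general Sierpiński carpets. *Nagoya Mathematical Journal*, 96:1–9, 1984.

Pach, J. and G. Tardos. Tight lower bounds for the size of epsilon-nets. *Journal of the AMS*, 26:645–658, 2013.

Pajor, A. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

Portier, F. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

Zhivotovskiy, N. and S. Hanneke. Localization of VC classes: Beyond local Rademacher complexities. *Theoretical Computer Science*, 742:27–49, 2018.
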